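# A Short Proof of the Maximum Bias Bound for Projection Estimators in Generalized Linear Models

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bergesio and Yohai (2011) bounded the maximum asymptotic bias of a projection estimator for a generalized linear model by $1+d^+/d^-$ times that of its one-parameter initial estimator. Here $d^+$ and $d^-$ are the extreme scales of the projected regressors under contamination. We prove this bound with one identity and three inequalities, streamlining an idea of Maronna and Yohai (1993). The proof needs no lemma and works for every distribution of the regressors, provided that one norm is used for both the bias and the directions. The printed formula mixes different norms. We derive it exactly as printed for standardized regressors and for centered elliptical regressors, and with an extra condition number factor in general. An example shows that this factor cannot be omitted.

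KEY WORDS: projection estimators, maximum bias, contamination neighborhood, equivariance.

## 1. INTRODUCTION

In a generalized linear model (GLM), a response $y\in R$ depends on a vector of regressors $\mathbf x\in R^p$ through

$$y|\mathbf x\sim F_\theta,\qquad g(\theta)=\beta_0'\mathbf x, \tag{1}$$

where $F_\theta$ is an exponential family, $g$ is a given link and $\beta_0$ is to be estimated. A projection estimator (P-estimator) looks for a value of $\beta$ to which a robust one-parameter fit makes only a small correction, whatever the direction of that correction.

P-estimators are due to Maronna and Yohai (1993), whose Theorem 3.3 bounds their maximum bias in linear regression. Adrover and Yohai (2002) studied the bias of the analogous estimators of multivariate location. Zuo (2019, Proposition 3.1) gave a bound for a regression variant in which the scale does not depend on the direction. Bergesio and Yohai (2011) carried the construction over to GLM. Their main result, Theorem 3, is the maximum bias bound considered here.

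In this paper we reduce the proof of that bound to a single chain of inequalities. The underlying idea is to compare the estimate with the true parameter along the line that joins them. It goes back to Maronna and Yohai (1993), and it is close to the argument of Donoho and Liu (1988) for minimum distance functionals. Zuo's proof uses it after moving the parameter to zero by regression equivariance, and then distinguishes two cases. The proof below needs neither step. It also makes no change of coordinates, and it does not use the affine equivariance or the Fisher consistency of the P-estimator.

The gain is thus a streamlining of an argument that was already short, rather than a new method. The proof in Maronna and Yohai (1993) and the Supplemental Material of Bergesio and Yohai (2011) were not available to us, so we cannot claim a line by line improvement on those two texts.

Since the proof works in any norm, it also settles how the bound must be normalized. The affine invariant form holds for every distribution of the regressors. The printed form agrees with it for standardized regressors, but it can fail when the regressors are neither standardized nor elliptical.

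In Section 2 we recall the definition of P-estimators. In Section 3 we state the bias bound. In Section 4 we give the example in which the printed normalization fails. In Section 5 we obtain the two consistency theorems that follow from the same argument. Section 6 contains some conclusions and Section 7 all the proofs.

## 2. PROJECTION ESTIMATES

The auxiliary model has one regressor $w$ and an offset $z$, with $y|(w,z)\sim F_\theta$ and $g(\theta)=\alpha_0w+z$. Let $T_0$ be an estimating functional for $\alpha_0$, and write $T_0(y,w,z)$ for its value at the distribution of $(y,w,z)$. We assume the two equivariance properties

$$T_0(y,\gamma w,z)=T_0(y,w,z)/\gamma\quad\text{for }\gamma\neq0, \tag{2}$$

$$T_0(y,w,z+\gamma w)=T_0(y,w,z)-\gamma\quad\text{for }\gamma\in R, \tag{3}$$

whenever $w$ is not almost surely zero. Let $S\ge0$ be a scale functional, so that $S(\gamma u)=|\gamma|S(u)$. When $(y,\mathbf x)$ has distribution $H$, put

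$$t_H(\beta,\lambda)=T_0(y,\lambda'\mathbf x,\beta'\mathbf x),\qquad s_H(\lambda)=S(\lambda'\mathbf x).$$

The P-estimating functional is

$$\mathbf T(H)=\arg\min_{\beta}A(\beta,H),\qquad A(\beta,H)=\sup_{\lambda\ne0}s_H(\lambda)\,|t_H(\beta,\lambda)|. \tag{4}$$

Directions with $s_H(\lambda)=0$ contribute zero. By (2), the product in (4) does not change when $\lambda$ is rescaled, so the supremum can be taken over the unit sphere of any norm. As in the original definition, a minimizer is taken to exist. If there are several, our results hold for each of them.

## 3. THE BOUND FOR THE MAXIMUM BIAS

Let $H_0$ be the distribution of $(y,\mathbf x)$ under (1), let $G_0$ be that of $\mathbf x$, and let $M_\lambda$ be that of $(y,\lambda'\mathbf x,\beta_0'\mathbf x)$. Fix $0<\varepsilon<1$. The contamination neighborhood of a distribution $P$ is

$$\mathcal V(P)=\{(1-\varepsilon)P+\varepsilon\widetilde P:\ \widetilde P\text{ arbitrary}\}.$$

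The maximum bias of $T_0$ and the extreme scales in the direction $\lambda$ are

$$b(\lambda)=\sup_{M\in\mathcal V(M_\lambda)}|T_0(M)|,\qquad c^+(\lambda)=\sup_{H\in\mathcal V(H_0)}s_H(\lambda),\qquad c^-(\lambda)=\inf_{H\in\mathcal V(H_0)}s_H(\lambda).$$

Given a norm $N$ on $R^p$, define

$$b_N=\sup_{N(\lambda)=1}b(\lambda),\qquad d_N^+=\sup_{N(\lambda)=1}c^+(\lambda),\qquad d_N^-=\inf_{N(\lambda)=1}c^-(\lambda).$$

In this Section we suppose that $0<d_N^-\le d_N^+<\infty$, a condition that does not depend on $N$. When it fails, the bounds are read as $+\infty$.

**Theorem 1.** *Assume (2) and (3). Then, for every norm $N$,*

$$\sup_{H\in\mathcal V(H_0)}N(\mathbf T(H)-\beta_0)\le\left(1+\frac{d_N^+}{d_N^-}\right)b_N. \tag{5}$$

**Remark.** Only the positivity and homogeneity of $N$ are used, so we may also take $N(\lambda)=s_{H_0}(\lambda)$. Then $d_N^+$ and $d_N^-$ are the extreme ratios of a contaminated scale to the uncontaminated one. Whenever both tend to one as $\varepsilon\to0$, the constant in (5) tends to two.

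Now let $V=V(G_0)$ be the positive definite value of an affine equivariant scatter functional, and let $N_V(\lambda)=(\lambda'V\lambda)^{1/2}$. The maximum asymptotic bias of $\mathbf T$ is

$$B(\mathbf T)=\sup_{H\in\mathcal V(H_0)}N_V(\mathbf T(H)-\beta_0).$$

We write $b_V$ and $d_V^\pm$ when $N=N_V$, and $d^\pm$ when $N$ is the Euclidean norm $\|\cdot\|$. In this notation, formula (18) in Theorem 3 of Bergesio and Yohai (2011) is

$$B(\mathbf T)\le\left(1+\frac{d^+}{d^-}\right)b^*,\qquad b^*=\sup_{\|\lambda\|=1}\frac{b(\lambda)}{(\lambda'V^{-1}\lambda)^{1/2}}. \tag{6}$$

When $V=I$, this is exactly (5) for the Euclidean norm. The next Theorem covers general $V$. Let $\gamma_1$ and $\gamma_p$ be the smallest and largest eigenvalues of $V$, and put $k=(\gamma_p/\gamma_1)^{1/2}$.

**Theorem 2.** *Assume (2) and (3). Then*

*(i) For every $G_0$, we have $B(\mathbf T)\le(1+d_V^+/d_V^-)\,b_V$.*

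*(ii) For every $G_0$, we have $B(\mathbf T)\le k\,(1+d^+/d^-)\,b^*$. In particular, (6) holds if $V$ is a multiple of the identity.*

*(iii) If $G_0$ is elliptical and centered at the origin, then (6) holds whatever the value of $k$.*

**Remark.** Part (i) is (6) written for the standardized regressors $V^{-1/2}\mathbf x$. It is the affine invariant form of the bound, and it places no restriction on $G_0$.

## 4. THE NEED FOR STANDARDIZATION

The shape of the distribution of the regressors is known to have a strong effect on maximum bias; see Berrendero and Zamar (2001). We now show that, for arbitrary $G_0$, the factor $k$ in Theorem 2 (ii) cannot be dropped.

Take $F_\theta=\mathrm N(\theta,1)$, the identity link, $p=2$, $\beta_0=0$ and $\varepsilon=0.1$. Let $V$ be the covariance matrix and let $S(u)=\operatorname{median}(|u|)/0.6745$. Let $T_0$ be the median of $(y-z)/w$ given $w\ne0$. Medians are taken as midpoints of median intervals. This $T_0$ is Fisher consistent and satisfies (2) and (3). With $\mathbf a=(1,-1)'$, $\mathbf e=(1,0)'$ and $L\ge2$, put

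$$G_0=0.7\,\mathrm N_2(0,I)+0.2\,\mathrm N_2(0,I+L^2\mathbf a\mathbf a')+0.1\,\mathrm N_2(0,I+L^4\mathbf e\mathbf e'). \tag{7}$$

**Theorem 3.** *In this model,*

$$B(\mathbf T)\ge\frac{L^2}{400},\qquad\left(1+\frac{d^+}{d^-}\right)b^*\le168L,\qquad k\le15L.$$

*Therefore (6) fails for large $L$, and the factor $k$ in Theorem 2 (ii) cannot be replaced by one of smaller order as $k\to\infty$.*

## 5. CONSISTENCY OF P-ESTIMATES

The argument for Theorem 1 also gives Theorems 2 and 4 of Bergesio and Yohai (2011).

**Theorem 4.** *Assume (2) and (3).*

*(i) If $T_0$ is Fisher consistent and $s_{H_0}(\lambda)>0$ for all $\lambda\neq0$, then $\mathbf T(H_0)=\beta_0$.*

*(ii) Let $H_n$ be the empirical distribution of a sample from $H_0$. Suppose that $\sup_{\|\lambda\|=1}|t_{H_n}(\beta_0,\lambda)|=O_p(n^{-1/2})$ and that, almost surely,*

$$\liminf_{n\to\infty}\inf_{\|\lambda\|=1}s_{H_n}(\lambda)>0,\qquad\limsup_{n\to\infty}\sup_{\|\lambda\|=1}s_{H_n}(\lambda)<\infty.$$

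*Then $\|\mathbf T(H_n)-\beta_0\|=O_p(n^{-1/2})$.*

## 6. CONCLUSIONS

By the offset equivariance (3), the distance between two values of $\beta$ equals the difference between their corrections along the line that joins them. The bias bound follows at once from this identity and the definition of the P-estimator, with no use of the exponential family or the link. For regressors that are neither standardized nor centered elliptical, the bound should be used in the invariant form of Theorem 2 (i).

## 7. PROOFS

### 7.1 Proof of Theorem 1

Let $H\in\mathcal V(H_0)$. Under $H$, the distribution of $(y,\lambda'\mathbf x,\beta_0'\mathbf x)$ lies in $\mathcal V(M_\lambda)$. Hence

$$|t_H(\beta_0,\lambda)|\le b_N\quad\text{and}\quad d_N^-\le s_H(\lambda)\le d_N^+\qquad\text{whenever }N(\lambda)=1. \tag{8}$$

Write $\mathbf T(H)=\beta_0+r\lambda$ with $r\ge0$ and $N(\lambda)=1$. Then

$$r=t_H(\beta_0,\lambda)-t_H(\mathbf T(H),\lambda)\le b_N+\frac{A(\mathbf T(H),H)}{d_N^-}\le b_N+\frac{A(\beta_0,H)}{d_N^-}\le b_N+\frac{d_N^+\,b_N}{d_N^-}. \tag{9}$$

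The equality is (3). The middle inequality holds because $\mathbf T(H)$ minimizes $A$, and the other two follow from (8) and the definition of $A$. ∎

### 7.2 Proof of Theorem 2

(i) Take $N=N_V$ in Theorem 1.

(ii) We have $N_V(\cdot)\le\gamma_p^{1/2}\|\cdot\|$, and $b(\lambda)\le\gamma_1^{-1/2}b^*$ for $\|\lambda\|=1$. Apply Theorem 1 with the Euclidean norm.

(iii) By affine equivariance, $V$ is proportional to the shape matrix of $G_0$. The distribution of $\lambda'\mathbf x/N_V(\lambda)$ is therefore the same for all $\lambda\ne0$, and so $c^\pm(\lambda)=d_V^\pm N_V(\lambda)$. With $\rho=d_V^+/d_V^-\ge1$, this gives $d^+/d^-=k\rho$.

The eigenvalues of $V+\gamma_1\gamma_pV^{-1}$ are at most $\gamma_1+\gamma_p$. The arithmetic-geometric mean inequality then yields the classical inequality of Kantorovich,

$$(\lambda'V\lambda)^{1/2}(\lambda'V^{-1}\lambda)^{1/2}\le K=\frac{k+k^{-1}}2\qquad\text{for }\|\lambda\|=1.$$

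By (2), $b_V=\sup_{\|\lambda\|=1}b(\lambda)N_V(\lambda)\le Kb^*$. So (i) gives $B(\mathbf T)\le K(1+\rho)b^*$. Finally, since $K\le k$,

$$K(1+\rho)=2K+K(\rho-1)\le k+k^{-1}+k(\rho-1)\le1+k\rho.\qquad∎$$

### 7.3 Proof of Theorem 3

Throughout, $\lambda=(\lambda_1,\lambda_2)'$ has $\|\lambda\|=1$.

*The scales.* Under any $H\in\mathcal V(H_0)$, the distribution of $\lambda'\mathbf x$ has a standard normal component of weight $0.63$. A standard normal $Z$ satisfies $P(|Z|\le2)>0.9$ and $P(|Z|\ge0.1)>0.9$. Hence the median of $|\lambda'\mathbf x|$ lies in $[0.1,2]$, so that $d^->0$ and $d^+/d^-\le20$.

*The scatter matrix.* We have $V=I+0.2L^2\mathbf a\mathbf a'+0.1L^4\mathbf e\mathbf e'$. Thus $V_{11}\le L^4$, $V_{22}\le L^2$ and $\det V\ge0.02L^6$. It follows that $k\le\operatorname{tr}V/(\det V)^{1/2}\le15L$.

*The bias of $T_0$.* Under $H_0$, $y$ is standard normal and independent of $\mathbf x$. Put

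$$\sigma_2^2=1+L^2(\lambda_1-\lambda_2)^2,\qquad\sigma_3^2=1+L^4\lambda_1^2,$$

and let $\tau=\tau(\lambda)>0$ be the unique solution of

$$P_{H_0}(|y|\le\tau|\lambda'\mathbf x|)=\frac2\pi\left[0.7\arctan\tau+0.2\arctan(\tau\sigma_2)+0.1\arctan(\tau\sigma_3)\right]=\frac19. \tag{10}$$

Let $u>\tau$. By symmetry, each of the events $\{w\neq0,\ (y-z)/w\le u\}$ and $\{w\neq0,\ (y-z)/w\ge-u\}$ has probability greater than $5/9$ under $M_\lambda$. Each therefore has probability greater than $1/2$ under every $M\in\mathcal V(M_\lambda)$. Hence $b(\lambda)\le\tau$.

The second term in (10) shows that $\tau\sigma_2\le\tan(5\pi/18)<2$. Thus $\tau\le2$ and $\tau|\lambda_1-\lambda_2|\le2/L$.

Let $q=(\lambda'V^{-1}\lambda)^{1/2}$. The Cauchy–Schwarz inequality gives $|\lambda_j|\le V_{jj}^{1/2}q$. So $|\lambda_2|\le Lq$ and $1\le|\lambda_1|+|\lambda_2|\le2L^2q$. Since also $1\le|\lambda_1-\lambda_2|+2|\lambda_2|$, we obtain

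$$\tau\le\tau|\lambda_1-\lambda_2|+2\tau|\lambda_2|\le\frac2L+4Lq\le8Lq.$$

Therefore $b^*\le8L$, and the right side of (6) is at most $168L$.

*The bias of $\mathbf T$.* We use the symmetrizing contamination of Huber (1964); for its use in regression see Martin, Yohai and Zamar (1989) and Zuo (2019). Let $\lambda_*=(1,1)'/\sqrt2$ and $\beta_1=\tau(\lambda_*)\lambda_*$. With $\varphi$ the standard normal density, define

$$H_1(dy,d\mathbf x)=0.9\max\{\varphi(y),\varphi(y-2\beta_1'\mathbf x)\}\,dy\,G_0(d\mathbf x).$$

By (10), its total mass is $0.9\,[1+P_{H_0}(|y|\le|\beta_1'\mathbf x|)]=1$. Since $H_1\ge0.9H_0$, we have $H_1\in\mathcal V(H_0)$.

Under $H_1$, the conditional distribution of $y$ given $\mathbf x$ is symmetric about $\beta_1'\mathbf x$. So $t_{H_1}(\beta_1,\lambda)=0$ for all $\lambda$, and $A(\beta_1,H_1)=0$. By (3), $A(\beta_1+r\lambda,H_1)\ge rd^->0$ for $r>0$. Hence $\mathbf T(H_1)=\beta_1$.

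At $\lambda_*$ we have $\sigma_2=1$, and (10) gives $1/9\le0.9\,\tau(\lambda_*)+0.1$, that is, $\tau(\lambda_*)\ge1/81$. Since $\lambda_*'V\lambda_*\ge L^4/20$,

$$B(\mathbf T)\ge N_V(\beta_1)\ge\frac{L^2}{81\sqrt{20}}\ge\frac{L^2}{400}.$$

The ratio of the left side of (6) to the right side is thus at least $L/67200$. By Theorem 2 (ii) it is at most $k$, and $k\le15L$. So $k\to\infty$ as $L\to\infty$, and the ratio has exact order $k$. ∎

### 7.4 Proof of Theorem 4

(i) Under $H_0$, the triple $(y,\lambda'\mathbf x,\beta_0'\mathbf x)$ follows the auxiliary model with $\alpha_0=0$. Hence $t_{H_0}(\beta_0,\lambda)=0$ for all $\lambda\neq0$, and $A(\beta_0,H_0)=0$. By (3), $A(\beta_0+\lambda,H_0)\ge s_{H_0}(\lambda)>0$ for $\lambda\neq0$.

(ii) The chain (9) uses nothing about $H$ except bounds of the form (8). Applied to $H_n$, it gives, almost surely for all large $n$,

$$\|\mathbf T(H_n)-\beta_0\|\le\left(1+\frac{\sup_{\|\lambda\|=1}s_{H_n}(\lambda)}{\inf_{\|\lambda\|=1}s_{H_n}(\lambda)}\right)\sup_{\|\lambda\|=1}|t_{H_n}(\beta_0,\lambda)|.$$

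The first factor is $O_p(1)$ and the second is $O_p(n^{-1/2})$. ∎
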